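\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EC}{\mathbb{E}_C}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PC}{\mathbb{P}_C}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Gb}{\overline{G}}
\newcommand{\ws}{w^{\star}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sym}{\mathcal{S}}

\title{\bf Kaplan--Meier weights against the true weights:\\ a convex comparison for arbitrary lifetimes\\ under independent censoring}
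\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare Inverse Probability of Censoring Weighted (I.P.C.W.) estimators that use the Kaplan--Meier estimate of the censoring law with those that use the true law. The censoring times are i.i.d., continuous, and independent of the lifetimes and covariates, which are arbitrary. We show that, up to an explicit error, the vector of Kaplan--Meier weights is dominated in the convex order by the vector of true weights dilated by $1+\e$ about its mean. For every statistic that is affine in the weights and every seminorm, estimating the weights then multiplies the mean error by at most $1+2\e$, plus an explicit remainder. It also multiplies it by at most a universal constant, with no remainder. No entropy, dependence or tail condition is needed. For i.i.d.\ data, and under a Kolmogorov-type condition on the envelope, almost sure upper limits transfer with the same constant, including uniform-in-bandwidth ones. For every stationary ergodic sample, we obtain a uniform central limit theorem for the error due to censoring, over VC subgraph classes with square integrable weighted envelope.
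\end{abstract}

\section{Introduction-Motivations}

I.P.C.W.\ estimators are a standard way of adapting a regression method to a right-censored response (see, e.g., \cite{KSV,KMP}). Each uncensored observation is divided by its probability of having escaped censoring. If the censoring law $G$ is known, this gives an ordinary regression sample, to which the uncensored theory applies. In practice $G$ is replaced by its Kaplan--Meier estimate. The weights then depend on the whole sample, and they are least accurate where they are largest.

Maillot and Viallon \cite{MV} recommend these estimators on the ground that their properties can be read off from the uncensored case. They carry out this program for uniform-in-bandwidth laws of the logarithm of the kind studied by Einmahl and Mason \cite{EM}. To pass from known to estimated $G$, they bound the uniform error of the Kaplan--Meier estimate. This requires their assumption $({\bf A})$: either the response is cut off before the end of the support, or the censoring times have a longer support than the lifetimes and a rate condition holds. It also requires the estimator under study to converge more slowly than the estimate of $G$. Here we ask whether the passage can be made once and for all, for every linear method and every norm. For upper bounds on the mean error, we prove that it can, whatever the joint law of the lifetimes and covariates.

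Estimating weights is known to reduce the \emph{asymptotic variance} of regular estimators from i.i.d.\ data \cite{RRZ,HE}. For Kaplan--Meier integrals this can be seen in the limit theorems of Stute \cite{Stute} and Akritas \cite{Akritas}; see \cite{FR} for a discussion of their conditions. S\'anchez Sellero, Gonz\'alez Manteiga and Van Keilegom \cite{SGV} obtained a representation that is uniform over VC classes, under further integrability conditions. Ausset, Cl\'emen\c{c}on and Portier \cite{ACP} gave finite sample bounds for bounded VC classes supported where the survival functions stay away from zero. They allow censoring to depend smoothly on the covariates, which we do not. For dependent lifetimes, limit theorems for the Kaplan--Meier curve on compact intervals can be found in \cite{Cai,Anevski}. We know of no earlier comparison of the two sets of weights that holds in all norms, or for arbitrary lifetimes.

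Our main tool is a coupling. From the observed censoring pattern we build a second i.i.d.\ censoring sample, which removes the subjects in the same order but on a freshly randomized clock. The Kaplan--Meier weights turn out to be close to the conditional expectation of the true weights of this second sample. The ingredients have classical sources. Hoeffding \cite{Hoeffding} compared sampling schemes in the convex order through a conditional expectation, and H\'ajek \cite{Hajek} coupled them through nested samples. The random clock, based on R\'enyi's representation of exponential samples, is the one that underlies the censored Bayesian bootstrap \cite{Lo} and the fiducial distribution of \cite{CH}.

Section \ref{sec:not} gives the notation, and Section \ref{sec:main} states the comparison theorems. In Section \ref{sec:cor} we apply them to linear smoothers, to uniform-in-bandwidth bounds and to ergodic samples. The proofs are in Section \ref{sec:proofs}, and two quoted facts are in the Appendix.

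\section{Notations and hypotheses}\label{sec:not}

Let $(X_i,Y_i)$, $i\ge1$, be random elements of $\mathcal X\times\R$, where $\mathcal X$ is a measurable space. We call them the \emph{complete data}. Unless stated otherwise their joint law is arbitrary; in particular they may be deterministic. We observe $X_i$, $Z_i=Y_i\wedge C_i$ and $\delta_i=\1_{\{Y_i\le C_i\}}$ for $i\le n$. The following hypothesis is in force throughout.
\begin{itemize}
\item[$(\mathcal I)$] The $C_i$ are i.i.d.\ with a continuous distribution function $G$, and they are independent of the complete data.
\end{itemize}
We write $\EC$ and $\PC$ for expectation and probability given the complete data. Set $\Gb=1-G$, $\pi_i=\Gb(Y_i)$, $q_i=1-\pi_i$ and $r_j=\#\{l\le n:Z_l\ge Z_j\}$. With $G_n^\star$ the Kaplan--Meier estimate of $G$, the true and estimated weights are
\begin{equation}
w_i=\frac{\delta_i}{\pi_i},\qquad
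\ws_i=\frac{\delta_i}{1-G_n^\star(Z_i)}=\delta_i\prod_{j:\ \delta_j=0,\ Z_j<Z_i}\frac{r_j}{r_j-1}.
\end{equation}
We write $\ws_{i,n}$ when $n$ varies.

Subject $i$ is \emph{observable} if $\pi_i>0$. The other subjects are censored with probability one, and their weights are set to zero. They count in the risk sets, but vectors of weights are indexed by the observable subjects only. Whatever a weight multiplies (a vector $\ph_i$, a value $\ph(X_i,Y_i)$ or $\psi(Y_i)$) is assumed to vanish when $\pi_i=0$. This is the usual identifiability requirement, and it is void if $\Gb(Y_i)>0$ for all $i$.

For an observable subject, put
\[
k_i=\#\{j\le n:Y_j\ge Y_i\},\qquad u_i=k_i\pi_i .
\]
Thus $u_i$ is the $\EC$-expected number at risk at time $Y_i$. For $0<\e\le1$, define
\begin{equation}
\beta_i(\e)=\min\Big\{2q_i,\ \frac{9}{\e u_i}\exp\Big(-\frac{\e^2u_iq_i}{24}\Big)\Big\},
\qquad \kappa=\max_i\frac{u_iq_i}{n}.
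\end{equation}
The $j$-th largest lifetime has $k_i\ge j$. Hence $\sum_if(k_i)\le\sum_{j\le n}f(j)$ for nonincreasing $f\ge0$, and in particular
\begin{equation}\label{harm}
\sum_i\pi_i\beta_i(\e)\le\frac9\e\sum_i\frac1{k_i}\le\frac{9(1+\log n)}{\e}.
\end{equation}

For the almost sure result, the $(X_i,Y_i)$ will be i.i.d.\ with law $P$. Fix $\lambda>1$ and let $n_m=\lceil\lambda^m\rceil$. For each $m$, let $\FF_m$ be a countable set of pairs $f=(\ph,\chi)$ of measurable functions on $\mathcal X\times\R$, with any normalization included in the functions. Set $e_m=\sup_{\FF_m}|\ph|$ and
\[
S_n^\star(f)=\sum_{i=1}^n\big\{\ws_{i,n}\ph(X_i,Y_i)+\chi(X_i,Y_i)-P(\ph+\chi)\big\}.
\]
Define $S_n(f)$ in the same way with $w_i$, and write $\|\cdot\|_m$ for the supremum norm over $\FF_m$. We will use the following condition.
\begin{itemize}
\item[$(\mathcal E)$] For some positive $b_m=o(1/\log m)$, we have $|\chi|\le b_m$ for all $(\ph,\chi)\in\FF_m$, and
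\[
\sum_m n_m\int e_m\1_{\{e_m(x,y)>b_m\Gb(y)\}}\,dP<\infty .
\]
\end{itemize}
Since $\log m\sim\log\log n_m$, this is Kolmogorov's condition from the law of the iterated logarithm, with room for a truncation.

\section{Main results}\label{sec:main}

The first theorem concerns the weights alone.

\begin{theo}\label{th:cx}
Assume $(\mathcal I)$, and let $n\ge1$ and $0<\e\le1$. There is a random vector $V$, a measurable function of $(Y_i,C_i)_{i\le n}$, with the following properties for every value of the complete data.
\begin{itemize}
\item[(i)] For every real convex function $\Psi$,
\[
\EC\Psi(V)\le\EC\Psi\big(w+\e(w-\1)\big),\qquad \1=(1,\dots,1).
\]
\item[(ii)] For every observable $i$, $\ \EC|\ws_i-V_i|\le\beta_i(\e)$.
\item[(iii)] Let $\Delta_n=\sum_i\pi_i|\ws_i-V_i|$. If $\kappa>0$, then for all $x\ge1$,
\[
\PC\Big(\Delta_n>\frac{700\,x}{\kappa\e^2}\Big)\le(2+\log n)e^{-x}.
\]
\end{itemize}
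\end{theo}

An uncensored subject has $\pi_iw_i=1$, so $\Delta_n$ measures the error in numbers of observations. By (\ref{harm}), its mean is at most $9(1+\log n)/\e$, however heavy the censoring.

Now let $\ph_0,\ph_1,\dots,\ph_n$ belong to a real vector space with a seminorm $\|\cdot\|$. They may depend on all the complete data, but not on the $C_i$. Set
\[
S^\star=\ph_0+\sum_i\ws_i\ph_i,\qquad S=\ph_0+\sum_iw_i\ph_i .
\]

\begin{theo}\label{th:norm}
Assume $(\mathcal I)$, and let $n\ge1$ and $0<\e\le1$.
\begin{itemize}
\item[(i)] $\displaystyle \EC\|S^\star\|\le(1+2\e)\,\EC\|S\|+\sum_i\beta_i(\e)\|\ph_i\|$.
\item[(ii)] There is a universal constant $c_0$ such that $\ \EC\|S^\star\|\le c_0\,\EC\|S\|$.
\item[(iii)] If $\kappa>0$ and $\|\ph_i\|\le b\pi_i$ for all $i\ge1$, then for all $s,t>0$ and $x\ge1$,
\[
\PC\Big(\|S^\star\|>(1+2\e)t+\frac{700\,bx}{\kappa\e^2}\Big)\le e^{-st}\,\EC e^{s\|S\|}+(2+\log n)e^{-x}.
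\]
\end{itemize}
\end{theo}

The last theorem transfers almost sure bounds with no loss in the constant. It assumes nothing about how the bound for known $G$ was obtained.

\begin{theo}\label{th:as}
Let the $(X_i,Y_i)$ be i.i.d. Under $(\mathcal I)$ and $(\mathcal E)$, with probability one,
\[
\limsup_{m\to\infty}\ \max_{n_m\le n\le n_{m+1}}\frac{n_m}{n}\|S_n^\star\|_m\ \le\ \limsup_{m\to\infty}\|S_{n_m}\|_m .
\]
\end{theo}

\begin{rem}\label{rem:sharp}
Three examples, each with all the $Y_i$ equal, show the limits of these results.

$(a)$ The order $1/\e$ in Theorem \ref{th:cx}(ii) is optimal. Take $\pi_i=1/2$ and $n=\lceil\e^{-2}\rceil$, and let $B=\sum_i\delta_i$. Any $V$ satisfying (i) has $V_i\le2+\e$. Therefore, as $\e\to0$,
\[
\sum_i\EC|\ws_i-V_i|\ge\E\big[(n-(2+\e)B)_+\1_{\{B>0\}}\big]\sim\e^{-1}\,\E\big(\mathcal N(0,1)-\tfrac12\big)_+ ,
\]
while (ii) gives the upper bound $18/\e$.

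$(b)$ The remainder in Theorem \ref{th:norm}(i) cannot be dropped, and $c_0\ge2$. Indeed $n=2$, $\ph_0=0$ and $\ph_1=-\ph_2=1$ give $\EC|S^\star|=2\pi_1\EC|S|$. We do not know the best value of $c_0$.

$(c)$ There is no reverse inequality. With $\pi_i=1/2$, $\ph_i=1$ and $\ph_0=-n$, the sum $S$ is of order $\sqrt n$, while $S^\star=0$ unless every subject is censored.
\end{rem}

\begin{rem}
Suppose that the covariates split the sample into strata, and that given the complete data the $C_i$ are independent, with one continuous law per stratum. Compute $\ws_i$, $\pi_i$ and $k_i$ within each stratum. Theorem \ref{th:cx}(i)--(ii) and Theorem \ref{th:norm}(i) then remain true, since the coupling below can be carried out independently in each stratum.
\end{rem}

\section{Corollaries-Applications}\label{sec:cor}

\subsection{Linear estimators of the regression function}

Let $\theta$ range over any set. It may consist of a point $x$, a bandwidth and a function $\psi$. Let $\varpi_i(\theta)$ be any functions of $X_1,\dots,X_n$, and set
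\[
\widehat m^\star(\theta)=\sum_i\varpi_i(\theta)\,\ws_i\,\psi_\theta(Z_i),\qquad
\widehat m(\theta)=\sum_i\varpi_i(\theta)\,w_i\,\psi_\theta(Z_i).
\]
Kernel, nearest neighbor, local polynomial, spline and series estimators have this form. Let $m$ be any target function of $\theta$. Let $\|\cdot\|$ be a seminorm that is finite on $m$ and on each $\ph_i:\theta\mapsto\varpi_i(\theta)\psi_\theta(Y_i)$, and for which the errors below are measurable.

\begin{cor}\label{cor:lin}
Under $(\mathcal I)$, $\ \E\|\widehat m^\star-m\|\le c_0\,\E\|\widehat m-m\|$. If also $\|\ph_i\|\le b\pi_i$ for a constant $b$ and all $i$, then for $0<\e\le1$,
\[
\E\|\widehat m^\star-m\|\le(1+2\e)\,\E\|\widehat m-m\|+\frac{9b(1+\log n)}{\e}.
\]
\end{cor}

So every consistency result and every rate for the mean error of $\widehat m$ holds for $\widehat m^\star$, with dependent data as well. The leading constant is preserved when $b\log n$ is negligible relative to that error.

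\subsection{Uniform-in-bandwidth bounds}

Let $\mathcal X=\R^d$, let $K$ be a bounded measurable function, and let $\psi$ range over a class of measurable functions with envelope $\Upsilon$. For uniformly bounded coefficients $c_\psi(x)$ and $d_\psi(x)$, put
\begin{align*}
W^\star_{n,h}(x,\psi)={}&\sum_{i=1}^n\big(c_\psi(x)\ws_{i,n}\psi(Z_i)+d_\psi(x)\big)K\Big(\frac{x-X_i}{h}\Big)\\
&-n\,\E\Big[\big(c_\psi(x)\psi(Y_1)+d_\psi(x)\big)K\Big(\frac{x-X_1}{h}\Big)\Big].
\end{align*}
Define $W_{n,h}$ likewise with $w_i$. This is the process to which \cite{MV} reduces the kernel estimator when $G$ is known. Suprema are taken within a fixed countable set of triples $(h,x,\psi)$.

\begin{cor}\label{cor:band}
Assume $(\mathcal I)$ and let the $(X_i,Y_i)$ be i.i.d. Let $0<h_n'\le h_n''\le1/2$ be nonincreasing, with $nh_n'^{\,d}$ nondecreasing. Suppose that one of the following holds:
\begin{itemize}
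\item[(a)] $\Upsilon\le M\Gb$ for a constant $M$, and $nh_n'^{\,d}/(\log\log n)^2\to\infty$;
\item[(b)] $\int\Upsilon^p\,\Gb^{\,1-p}\,dP<\infty$ and $nh_n'^{\,d}\ge n^{\rho}$ for large $n$, where $p>2$ and $\rho>2/p$.
\end{itemize}
Then, with probability one,
\[
\limsup_{n\to\infty}\sup_{h_n'\le h\le h_n''}\frac{\sup_{x,\psi}|W^\star_{n,h}(x,\psi)|}{\sqrt{2nh^d\log(1/h^d)}}
\le
\limsup_{n\to\infty}\sup_{h_n'/2\le h\le h_n''}\frac{\sup_{x,\psi}|W_{n,h}(x,\psi)|}{\sqrt{2nh^d\log(1/h^d)}} .
\]
\end{cor}

Whenever an uncensored law of the logarithm identifies the right-hand side, this gives the upper half of that law for Kaplan--Meier weights. The transfer uses no VC property and no density. Case (b) allows the lifetimes and the censoring times to have the same upper endpoint.

\subsection{Ergodic samples}

Write $P_n^\star\ph=n^{-1}\sum_i\ws_{i,n}\ph(X_i,Y_i)$ for the Kaplan--Meier integral, and $P_n$ for the empirical measure of the complete data.

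\begin{cor}\label{cor:erg}
Assume $(\mathcal I)$. Let $\mathcal X$ be Polish and let $(X_i,Y_i)$ be stationary and ergodic, with marginal law $P$. Let $\FF$ be a countable VC subgraph class of Borel functions whose envelope $e$ satisfies $\int e^2/\Gb\,dP<\infty$. Then, for almost every realization of the complete data, $\sqrt n(P_n^\star-P_n)$ converges weakly in $\ell^\infty(\FF)$, under $\PC$, to a tight centered Gaussian process with covariance
\begin{equation}\label{cov}
\int{\rm Cov}_P(\ph,\ph'\mid Y>t)\,\frac{P(Y>t)}{\Gb(t)^2}\,dG(t).
\end{equation}
Consequently, if $\sqrt n(P_n-P)$ has a tight weak limit in $\ell^\infty(\FF)$, then $\sqrt n(P_n^\star-P)$ converges weakly to the sum of independent copies of the two limits.
\end{cor}

Thus censoring adds no mixing condition to those required for the complete data, and the result holds on the whole identifiable support.

\section{Proofs}\label{sec:proofs}

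In Sections \ref{sec:red} to \ref{sec:pfnorm} the complete data are fixed. We write $\E$ and $\P$ for averaging over the $C_i$ and any auxiliary variables.

\subsection{Redistribution of the weights}\label{sec:red}

Apply the map $-\log\Gb$ to all times. The censoring times become standard exponential, and we still call them $C_i$. The lifetimes become $y_i=-\log\pi_i\in[0,\infty]$. Almost surely the weights are unchanged. The $k_i$ can only increase, which strengthens all the claims, so we may work on this scale.

Each subject \emph{exits} at time $y_i\wedge C_i$, by death or by censoring. Simultaneous deaths are ordered by label. Let $\RR(t)=\{j:y_j\wedge C_j>t\}$ be the risk set. Each of its members is censored at rate one. In particular, given the past and the fact that a censoring occurs, the censored subject is uniform in the risk set. Put
\[
\omega(t)=\prod_{j:\ \delta_j=0,\ C_j\le t,\ r_j\ge2}\frac{r_j}{r_j-1},\qquad
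\omega_i(t)=\1_{\{C_i>t\wedge y_i\}}\,\omega(t\wedge y_i).
\]
Then $\omega_i(0)=1$ and $\omega_i(t)=\ws_i$ once $i$ has exited. This is Efron's algorithm \cite{Efron}: the weight of a censored subject is shared equally among the others at risk, and is lost if there are none. Hence $\sum_j\omega_j(t)\le n$.

A censoring in a risk set of size at least two preserves the conditional mean of $\omega_i$. Since also $\ws_i\ge\delta_i$, we get, for observable $i$ (compare \cite{Mauro}),
\begin{equation}\label{bias}
\alpha_i:=1-\E\ws_i=\E\big[\omega(C_i)\1_{\{\delta_i=0,\ r_i=1\}}\big]\in[0,q_i].
\end{equation}
Finally, let $U(t)=\sum_i(\omega_i(t)-1)\ph_i$. When $i$ is censored from a risk set $\RR$ of size $r\ge2$, the process $U$ jumps by
\begin{equation}\label{jump}
\frac{\omega(t-)}{r-1}\sum_{j\in\RR\setminus\{i\}}(\ph_j-\ph_i).
\end{equation}

\subsection{A second censoring sample}

Let $\eta_1,\dots,\eta_n$ be independent standard exponential variables, independent of the $C_i$. We define a clock $0=\sigma_0\le\dots\le\sigma_n$ and new censoring times $C_j'$. Suppose that exit number $l+1$ is that of subject $j$.
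\begin{itemize}
\item If it is a censoring, set $\sigma_{l+1}=\sigma_l+\eta_{l+1}/(n-l)$ and $C_j'=\sigma_{l+1}$.
\item If it is a death, set $\sigma_{l+1}=\sigma_l$ and $C_j'=\sigma_l+\eta_{l+1}$.
\end{itemize}

\begin{lem}\label{lem:couple}
The $C_j'$ are independent and standard exponential. Moreover, fix an observable $i$ and a number $\ell\ge0$. Let $J=\{j:y_j\ge y_i\}$ and
\[
B=\#\{j\in J:C_j>y_i\},\qquad B'=\#\{j\in J:C_j'>\ell\}.
\]
Then
\begin{equation}\label{key}
\P(\delta_i=0,\ C_i'>\ell)=\frac{\E(B'-B)_+}{k_i}.
\end{equation}
\end{lem}

\begin{proof}
Let $\HH_l$ be generated by the times, types and labels of the first $l$ exits, by $\eta_1,\dots,\eta_l$, and by the time and type of exit $l+1$. We claim that, given $\HH_l$, the residuals $C_j'-\sigma_l$ of the $n-l$ remaining subjects are independent and standard exponential.

This is void for $l=n$. Assume it for $l+1$. If exit $l+1$ is a death, its label is determined by $\HH_l$ and its residual is $\eta_{l+1}$. The other residuals are independent standard exponentials given $\HH_{l+1}$, and the claim follows. If exit $l+1$ is a censoring, its label is uniform and its residual is $\eta_{l+1}/(n-l)$. The other residuals exceed this one by independent standard exponentials. This is the joint law of the position of the minimum, the minimum and the excesses in an exponential sample of size $n-l$. The claim is proved, and $l=0$ gives the first assertion.

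Let $\nu$ be the number of exits strictly before $y_i$, so that $\{\nu=l\}\in\HH_l$. No member of $J$ can die before $y_i$. Hence the law of the first $\nu$ exits, together with $\eta_1,\dots,\eta_\nu$, is invariant under permutations of the labels in $J$. The subjects left after these exits are the $j\in J$ with $C_j>y_i$. By the claim, their $C'_j$ exceed $\sigma_\nu$ by independent standard exponentials. It follows that the pairs $(\1_{\{C_j>y_i\}},C_j')$, $j\in J$, are exchangeable.

The other members of $J$ have $C_j'\le\sigma_\nu$. So $\{j\in J:C_j>y_i\}=\{j\in J:C_j'>\sigma_\nu\}$, and this set either contains or is contained in $\{j\in J:C_j'>\ell\}$. Therefore
\[
\#\{j\in J:C_j\le y_i,\ C_j'>\ell\}=(B'-B)_+ .
\]
Taking expectations and using exchangeability gives (\ref{key}).
\end{proof}

\subsection{Proof of Theorem \ref{th:cx}}

For observable $i$, multiply the odds of censoring by $1+\e$. That is, put
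\[
\pi_i'=e^{-\ell_i}=\frac{\pi_i}{1+\e q_i},\qquad
w_i'=\frac{\1_{\{C_i'>\ell_i\}}}{\pi_i'},\qquad
V_i=\E[w_i'\mid C],
\]
where $C=(C_1,\dots,C_n)$. Note that $0\le\pi_iV_i\le2$.

\medskip\noindent{\bf Proof of (i).}
By Jensen's inequality, $\E\Psi(V)\le\E\Psi(w')$. The variable $w_i+\e(w_i-1)$ has mean one and takes only the values $-\e$ and $1/\pi_i'$. The variable $w_i'$ has mean one and lies between these two values, so it is smaller in the convex order. Both vectors have independent coordinates, and we may replace the coordinates one at a time.

\medskip\noindent{\bf Proof of (ii).}
Suppose that $\delta_i=1$, and let $\sigma$ be the value of the clock when $i$ dies. Since $\E e^{\eta_1/r}=r/(r-1)$ for $r\ge2$, we have $\E[e^\sigma\mid C]=\ws_i$. Since $C_i'-\sigma$ is an independent standard exponential, $V_i=\E[e^{\sigma\wedge\ell_i}\mid C]$. Thus
\begin{equation}\label{order}
1\le V_i\le\ws_i\quad\text{on }\{\delta_i=1\}.
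\end{equation}
Consequently $|\ws_i-V_i|=\ws_i-V_i+2(1-\delta_i)V_i$ in all cases. As $\E\ws_i\le1=\E V_i$, Lemma \ref{lem:couple} with $\ell=\ell_i$ gives
\begin{equation}\label{l1}
\E|\ws_i-V_i|\le2\,\E[(1-\delta_i)V_i]=\frac{2\,\E(B'-B)_+}{k_i\pi_i'} .
\end{equation}
By (\ref{order}), $\E[(1-\delta_i)V_i]=1-\E[\delta_iV_i]\le q_i$. This is the first bound in $\beta_i(\e)$.

For the second, drop the index $i$. The variables $B$ and $B'$ are binomial $(k,\pi)$ and $(k,\pi')$; their joint law will not matter. Let $s=\sqrt{1+\e}$ and $a=\frac12\log s$. From $z_+\le e^{az}/(ea)$ and the Cauchy--Schwarz inequality,
\[
\E(B'-B)_+\le\frac1{ea}\big(\E s^{B'}\,\E s^{-B}\big)^{1/2}
=\frac1{ea}\Big(\frac{(\pi+qs)^2}{\pi+qs^2}\Big)^{k/2}
=\frac1{ea}\Big(1-\frac{\pi q(s-1)^2}{\pi+qs^2}\Big)^{k/2}.
\]
We have $\pi+qs^2\le s^2$. By concavity in $\e$, $1-1/s\ge(1-2^{-1/2})\e$ and $a\ge\e(\log2)/4$. Also $(1-2^{-1/2})^2/2>1/24$ and $\pi'\ge\pi/2$. Hence (\ref{l1}) is at most
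\[
\frac{16}{e\log2}\cdot\frac{1}{\e u}\,e^{-\e^2uq/24}\le\frac9{\e u}\,e^{-\e^2uq/24}.
\]

\medskip\noindent{\bf Proof of (iii).}
Let $A=24x/(\kappa\e^2)$. Since $\kappa\le1/4$, we have $A\ge96x$ and $A\ge9/\e$. A subject attaining the maximum in $\kappa$ has $u\ge\kappa n$ and $q\ge\kappa$. As $u_i$ decreases and $q_i$ increases with $y_i$,
\[
u_iq_i\ge\kappa\min(nq_i,u_i)\quad\text{for every observable } i .
\]
We bound the contributions to $\Delta_n$ of three sets of indices that cover all cases.

\emph{Indices with $\min(nq_i,u_i)\ge A$.} By (ii), their contribution has mean at most $9(1+\log n)e^{-x}/\e$. It exceeds $A$ with probability at most $(1+\log n)e^{-x}$.

\emph{Indices with $nq_i<A$.} Let $t_1$ be their largest lifetime, and $N=\#\{j:C_j\le t_1\}$. The subjects not censored by time $t_1$ number at least $n-N$. Their weights $\omega_j(t_1)$ are at least one and add up to at most $n$, so their total excess over one is at most $N$. By (\ref{order}) and $\pi_iV_i\le2$, the contribution is at most $3N$. As $N$ is binomial with mean less than $A$, it exceeds $6A$ with probability at most $e^{-A/3}$.

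\emph{Indices with $u_i<A$.} We may assume $n\ge A$, since otherwise the previous set contains every index. The function $u(t)=e^{-t}\#\{j:y_j\ge t\}$ is nonincreasing and left-continuous. Let $t_0$ be the largest $t\ge0$ with $u(t)\ge A$. The present indices are those with $y_i>t_0$, and $e^{-t_0}\#\{j:y_j>t_0\}\le A$. Sums below run over these indices.

Let $N'=\sum\1_{\{C_i'>\ell_i\}}$. Then $\sum\pi_iV_i\le2\E[N'\mid C]$ and $\E e^{N'}\le e^{(e-1)A}$. By Jensen's and Markov's inequalities, $\P(\sum\pi_iV_i>6A)\le e^{-A}$.

After $t_0$, weight is only exchanged within $\RR(t_0)$. Hence
\[
\sum\pi_i\ws_i\le e^{-t_0}\omega(t_0)\,\#\RR(t_0),\qquad \P(\#\RR(t_0)>2A)\le e^{-A/3}.
\]
It remains to bound $\omega(t_0)$. Put $a=A/2$. The variable $N_0=\#\{j:y_j\ge t_0,\ C_j>t_0\}$ is binomial with mean at least $A$, so $\P(N_0<a)\le e^{-A/8}$. Censorings occur at a rate equal to the size of the risk set, so that
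\[
\Gamma=e^{-at_0}\prod_{j:\ \delta_j=0,\ C_j\le t_0}(1+a/r_j)
\]
is the final value of a supermartingale started at one. The $r_j$ in this product are distinct and larger than $N_0$. For $a,r\ge2$,
\[
a\log\frac r{r-1}\le\frac ar+\frac a{r(r-1)}\le\log\Big(1+\frac ar\Big)+\frac{a^2}{r(r-1)} .
\]
On $\{N_0\ge a\}$ we deduce $(e^{-t_0}\omega(t_0))^a\le\Gamma e^{a^2/N_0}\le\Gamma e^a$. Therefore
\[
\P\big(e^{-t_0}\omega(t_0)>e^2\big)\le e^{-A/8}+e^{-A/2}.
\]

Outside the exceptional events, $\Delta_n\le A+6A+6A+2e^2A\le28A\le700x/(\kappa\e^2)$. Their total probability is at most $(1+\log n)e^{-x}+5e^{-A/8}\le(2+\log n)e^{-x}$. \qed

\subsection{Proof of Theorem \ref{th:norm}}\label{sec:pfnorm}

Let $S^V=\ph_0+\sum_iV_i\ph_i$, and let $g$ be convex and nondecreasing. By Theorem \ref{th:cx}(i), the convexity of $g$ and Jensen's inequality,
\begin{equation}\label{icx}
\E g(\|S^V\|)\le\E g\big((1+\e)\|S\|+\e\|\E S\|\big)\le\E g\big((1+2\e)\|S\|\big).
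\end{equation}
Also $\|S^\star-S^V\|\le\sum_i|\ws_i-V_i|\,\|\ph_i\|$. Taking $g(z)=z$ proves (i). Taking $g(z)=e^{sz/(1+2\e)}$ and using Theorem \ref{th:cx}(iii) proves (iii).

We turn to (ii). Put $T=\E\|\sum_i(w_i-1)\ph_i\|$. Since $\|\E S\|\le\E\|S\|$ and $T\le2\E\|S\|$, it is enough to show that
\begin{equation}\label{centered}
\E\Big\|\sum_i(\ws_i-1)\ph_i\Big\|\le c_1T
\end{equation}
for a universal $c_1$. With independent random signs $\zeta_i$, symmetrization gives
\begin{equation}\label{sym}
\E\max_i|w_i-1|\,\|\ph_i\|\le\E\Big\|\sum_i\zeta_i(w_i-1)\ph_i\Big\|\le2T .
\end{equation}

\begin{lem}\label{lem:rare}
If $0\le\theta_i\le q_i$ and $\sum_i\pi_i\theta_i\le D$, where $D\ge1$, then $\sum_i\theta_i\|\ph_i\|\le16DT$.
\end{lem}

\begin{proof}
Discard the indices with $q_i=0$. The less likely value of $\delta_i$ has probability $p_i=\pi_i\wedge q_i\le2\pi_iq_i$, and it gives $|w_i-1|=q_i/p_i$. Let $A_i$ be the event that this value occurs and that an independent coin with success probability $\theta_i/(4Dq_i)$ succeeds. The $A_i$ are independent and $\sum_i\P(A_i)\le1/2$. So $A_i$ alone occurs with probability at least $\P(A_i)/2$. By (\ref{sym}),
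\[
2T\ge\sum_i\frac{\P(A_i)}2\,\frac{q_i}{p_i}\,\|\ph_i\|=\frac1{8D}\sum_i\theta_i\|\ph_i\|. \qedhere
\]
\end{proof}

Let $\BB=\{i:q_i\le\frac12k_i^{-2/3}\}$ be the set of lightly censored subjects. Setting some $\ph_i$ to zero does not increase $T$. It therefore suffices to prove (\ref{centered}) in the two following cases.

\medskip\noindent{\bf The $\ph_i$ vanish on $\BB$.}
By Theorem \ref{th:cx} with $\e=1$, the left side of (\ref{centered}) is at most $2T+\sum_{i\notin\BB}\beta_i(1)\|\ph_i\|$. By Lemma \ref{lem:rare} with $\theta_i=\frac12\beta_i(1)\1_{\{i\notin\BB\}}$, we only need a universal bound on $\sum_{i\notin\BB}\pi_i\beta_i(1)$.

If $i\notin\BB$ and $q_i\le1/2$, then $u_iq_i\ge k_i^{1/3}/4$. These indices contribute at most $9\sum_{k\ge1}k^{-1}\exp(-k^{1/3}/96)<\infty$.

If $q_i>1/2$, then $\beta_i(1)\le f(u_i)$, where $f(u)=\min(2,9u^{-1}e^{-u/48})$. For every $u>0$ we have $\sum_{i:u_i\le u}\pi_i\le u$. Indeed, if $j$ has the smallest lifetime in this sum, there are at most $k_j$ terms, each at most $\pi_j$. As $f$ is nonincreasing, these indices contribute at most $\int_0^\infty f(u)\,du<\infty$.

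\medskip\noindent{\bf The $\ph_i$ vanish off $\BB$.}
Here we compare generators, as is done for convex concentration in \cite{KMPr}. Every $i\in\BB$ has $y_i\le t_*:=\log2$, so the sum in (\ref{centered}) is $U(t_*)$. Let $\xi_i$ be independent simple symmetric random walks on $\mathbb Z$, started at zero and jumping at rate one. Set
\[
\Xi(t)=\sum_{i\in\BB}\big(\xi_i(y_i)-\xi_i(t\wedge y_i)\big)\ph_i,\qquad
\Theta=\E\|\Xi(0)\|,\qquad F(t,z,\omega)=\E\|z+2\omega\,\Xi(t)\| .
\]
The function $F$ is convex and $1$-Lipschitz in $z$. It is $2\Theta$-Lipschitz in $\omega$, because $\E\|\Xi(t)\|\le\Theta$. Except at finitely many times, $\partial_tF=-\sum_{i:y_i>t}D_iF$, where
\[
D_iF=\tfrac12F(t,z+2\omega\ph_i,\omega)+\tfrac12F(t,z-2\omega\ph_i,\omega)-F(t,z,\omega)\ge0 .
\]
Consider a risk set $\RR$ of size $r\ge2$, and call $J_i$ the jump (\ref{jump}). Omitting $t$ and $\omega$ from the arguments of $F$, convexity gives
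\[
F(z+J_i)\le\frac1{2(r-1)}\sum_{j\in\RR\setminus\{i\}}F(z+2\omega\ph_j)+\frac12F(z-2\omega\ph_i).
\]
Summing over $i\in\RR$, we obtain
\[
\sum_{i\in\RR}\{F(z+J_i)-F(z)\}\le\sum_{i\in\RR}D_iF\le-\partial_tF .
\]

Apply Dynkin's formula to $F(t,U(t),\omega(t))$ on $[0,t_*]$; the underlying process has finitely many states. By the last display, only two effects can raise the mean. One is the growth of $\omega$. The other is the censoring of a subject $i$ who is alone at risk, at which $U$ jumps by $-\omega\ph_i$. Since $F(0,0,1)=2\Theta$ and $F(t_*,z,\omega)=\|z\|$, we get from (\ref{bias})
\begin{equation}\label{dynkin}
\E\|U(t_*)\|\le2\Theta\,\E\omega(t_*)+\sum_{i\in\BB}\alpha_i\|\ph_i\| .
\end{equation}
For $r\ge2$, $\omega$ jumps by $\omega/(r-1)$ at rate $r$, so $\E\omega(t_*)\le e^{2t_*}=4$. At most one subject is censored while alone, so $\sum_{i\in\BB}\alpha_i\le\E\omega(t_*)\le4$. By Lemma \ref{lem:rare}, the last term in (\ref{dynkin}) is at most $64T$.

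To bound $\Theta$, split $\xi_i(y_i)$ into its first step and the rest. The first step has the law of $\zeta_i(1-\delta_i)$, and $1-\delta_i\le|w_i-1|$. By the contraction principle and (\ref{sym}), the first steps contribute at most $2T$. The mean number of later steps is $y_i-q_i\le q_i^2$, and $\sum_{i\in\BB}q_i^2\le\frac14\sum_kk^{-4/3}\le1$. By Lemma \ref{lem:rare}, they contribute at most $16T$. Thus $\Theta\le18T$ and $\E\|U(t_*)\|\le208T$. \qed

\subsection{Proof of Theorem \ref{th:as}}

Expectations are now unconditional. Let $\Sym_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ triples $(X_i,Y_i,C_i)$. The next lemma is a form of an identity of Stute and Wang \cite{SW93,SW94}. We include its short proof.

\begin{lem}\label{lem:rev}
For $n\ge2$ and integrable $\ph$, we have $\E[P^\star_{n-1}\ph\mid\Sym_n]=P_n^\star\ph-d_n\ph$. Here $d_n$ is a nonnegative point mass of size at most $\ws_{L,n}/n^2$ at $(X_L,Y_L)$, and $L$ is the last of the $n$ subjects to exit.
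\end{lem}

\begin{proof}
The conditional expectation is the average of the $n$ leave-one-out integrals. The mass $\ws_{i,n}/n$ is the jump, at the exit of $i$, of the product-limit survival curve. That curve is multiplied by $1-1/r$ at each death among $r$ remaining subjects.

Let $\Sigma$ be the sum of the $n$ leave-one-out curves. Just before such a death, the $r$ curves that omit one of the remaining subjects have a common value $v$, which is at most the value of the full curve. If $r\ge2$, the death changes $\Sigma$ into
\[
(\Sigma-rv)(1-1/r)+v+(r-2)v=(1-1/r)\Sigma .
\]
So $\Sigma$ stays equal to $n$ times the full curve. If $r=1$, it drops to $v$ instead of $0$. The missing mass is then $v/n\le\ws_{L,n}/n^2$.
\end{proof}

\noindent{\bf Truncation.}
Let $g_m=n_me_m\1_{\{e_m>b_m\Gb\}}$, so that $\sum_mPg_m<\infty$. By Lemma \ref{lem:rev}, $P_n^\star g_m$ is a nonnegative reverse supermartingale in $n$. By (\ref{bias}), its mean is at most $Pg_m$. The maximal inequality and the Borel--Cantelli lemma give $\max_{n_m\le n\le n_{m+1}}P_n^\star g_m\to0$ almost surely. The same holds with the true weights.

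We may therefore replace $\ph$ by $\ph\1_{\{e_m\le b_m\Gb\}}$ and assume $|\ph|\le b_m\Gb$. The summands of $S_n(f)$ are then i.i.d., centered and bounded by $4b_m\to0$. By the zero-one law, $c=\limsup_m\|S_{n_m}\|_m$ is almost surely constant, and we may assume that it is finite.

\medskip\noindent{\bf A summable form of the bound for known $G$.}
We show that
\begin{equation}\label{summ}
\sum_m\E\big(\|S_{n_m}\|_m-c'\big)_+<\infty\qquad\text{for every }c'>c.
\end{equation}
Fix $\gamma>0$ and an integer $j\ge1$. For large $m$,
\begin{equation}\label{third}
\P\big(\pm S_n(f)>-\gamma\big)\ge1/3\qquad\text{for all }n\ge0,\ f\in\FF_m\text{ and both signs}.
\end{equation}
This follows from Chebyshev's inequality if ${\rm Var}\,S_n(f)\le\gamma^2/2$, and from the Berry--Esseen bound otherwise.

Let $R_m=S_{n_m}-S_{n_{m-j}}$ and $A_m=\{\|R_m\|_m>c+2\gamma\}$. Suppose that $\sum_m\P(A_m)=\infty$. The series then diverges along some residue class modulo $j$, along which the $A_m$ are independent. Given a large $m_0$, choose $m_1$ such that, with probability at least $1/2$, some $A_m$ in this class occurs with $m_0\le m\le m_1$. Take the last such $m$, together with an $f$ and a sign that witness $A_m$. The event that given values are chosen depends only on the observations after the $n_{m-j}$-th. By (\ref{third}), $\sup_{m\ge m_0}\|S_{n_m}\|_m>c+\gamma$ with probability at least $1/6$. This contradicts the definition of $c$. Hence $\sum_m\P(A_m)<\infty$.

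Let $p_m$ be the probability that some partial sum of $R_m$ has norm above $c+3\gamma$. Stopping at the first such sum and using (\ref{third}), we get $p_m\le3\P(A_m)$. The same stopping argument gives
\[
\E\big(\|R_m\|_m-c-3\gamma\big)_+\le p_m\big(4b_m+\E\|R_m\|_m\big).
\]
Since $p_m\to0$, this shows first that $\E\|R_m\|_m$ is bounded, and then that the left side is summable. Finally
\[
S_{n_m}=\frac{n_m}{n_m-n_{m-j}}\,\E[R_m\mid\Sym_{n_m}],
\]
and the ratio tends to $(1-\lambda^{-j})^{-1}$. For large $j$ and small $\gamma$, Jensen's inequality gives (\ref{summ}).

\medskip\noindent{\bf Transfer at the times $n_m$.}
Fix $0<\e\le1$. There is a constant $D=D(\e,P,G)$ such that
\begin{equation}\label{tail}
\P(\Delta_n>Dx)\le(3+\log n)e^{-x}\qquad(n\ge1,\ x\ge1).
\end{equation}
Indeed, if $P(0<G(Y)<1)=0$, then $\Delta_n=0$ by Theorem \ref{th:cx}(ii). Otherwise choose $t_1\le t_2$ with $G(t_1)>0$, $\Gb(t_2)>0$ and $2p:=P(t_1\le Y\le t_2)>0$. Except with probability $e^{-pn/4}$, at least $pn$ lifetimes fall in $[t_1,t_2]$. The smallest of them shows that $\kappa\ge pG(t_1)\Gb(t_2)$. Since $\Delta_n\le3n$ always, (\ref{tail}) follows from Theorem \ref{th:cx}(iii) for $D$ large enough.

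As $b_m=o(1/\log m)$, integrating (\ref{tail}) gives
\begin{equation}\label{small}
\max_{n\le n_{m+1}}\E(b_m\Delta_n-\e)_+=O(m^{-2}).
\end{equation}
Apply (\ref{icx}), given the complete data, with $g(z)=(z-(1+2\e)c')_+$. Here $\|S^\star-S^V\|_m\le b_m\Delta_{n_m}$. By (\ref{summ}) and (\ref{small}),
\begin{equation}\label{summstar}
\sum_m\E\big(\|S^\star_{n_m}\|_m-(1+2\e)c'-\e\big)_+<\infty .
\end{equation}

\medskip\noindent{\bf Intermediate sample sizes.}
Write $d_n(f)=d_n\ph$. Since $\pi_L\ws_{L,n}\le2+\Delta_n$, Lemma \ref{lem:rev} gives $\|d_n\|_m\le b_m(2+\Delta_n)/n^2$. Put
\[
Q_m=n_m\sum_{n_m<n\le n_{m+1}}\|d_n\|_m .
\]
As $\sum_{n>n_m}n_m/n^2\le1$, convexity and (\ref{small}) give $\sum_m\E(Q_m-2\e)_+<\infty$. In particular $\limsup_mQ_m\le2\e$ almost surely. By Lemma \ref{lem:rev},
\[
M_n=\frac{n_m}{n}S_n^\star+n_m\sum_{n<l\le n_{m+1}}d_l,\qquad n_m\le n\le n_{m+1},
\]
is a reverse martingale. With $a=(1+2\e)c'+3\e$, Doob's inequality gives
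\[
\P\Big(\max_n\|M_n\|_m>a+\e\Big)\le\e^{-1}\,\E\big(\|S^\star_{n_m}\|_m+Q_m-a\big)_+ .
\]
This is summable in $m$ by (\ref{summstar}). So the left side in Theorem \ref{th:as} is almost surely at most $(1+2\e)c'+6\e$. Let $\e\downarrow0$ and $c'\downarrow c$. \qed

\subsection{Proofs of the corollaries}

Corollary \ref{cor:lin} follows by integrating Theorem \ref{th:norm} with $\ph_0=-m$ and using (\ref{harm}).

\subsubsection{Proof of Corollary \ref{cor:band}}

Take $1<\lambda<2$. For large $m$ and $n_m\le n\le n_{m+1}$, the monotonicity assumptions give $[h_n',h_n'']\subset[h'_{n_m}/2,h''_{n_m}]$. Let $\FF_m$ consist of the pairs
\[
(\ph,\chi)(x',y)=\frac{K((x-x')/h)}{\sqrt{2n_mh^d\log(1/h^d)}}\,\big(c_\psi(x)\psi(y),\ d_\psi(x)\big),
\]
with $h$ in the larger interval. For a constant $D$ and $a_m=D(n_mh'^{\,d}_{n_m})^{-1/2}$, we have $e_m\le a_m\Upsilon$ and $|\chi|\le a_m$.

In case (a), $(\mathcal E)$ holds with $b_m=(M\vee1)a_m$, and all terms of the series vanish. In case (b), take $b_m=a_m\vee m^{-1}$. The terms of the series are then at most
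\[
n_m\,a_m^p\,b_m^{1-p}\int\Upsilon^p\,\Gb^{\,1-p}\,dP=O\big(m^{p-1}n_m^{1-\rho p/2}\big),
\]
so $(\mathcal E)$ holds again. Theorem \ref{th:as} now gives the claimed inequality with an extra factor $\sqrt\lambda$ on the right. Let $\lambda\downarrow1$. \qed

\subsubsection{Proof of Corollary \ref{cor:erg}}

Put $\nu_n=\sqrt n(P_n^\star-P_n)$. We may assume $P(\Gb(Y)>0)>0$. For integers $L\ge2$, let $\tau_L$ be the $(1-1/L)$-quantile of $Y$ given $\Gb(Y)>0$, and let $D_L=\{e\le L,\ y\le\tau_L\}$. Then
\[
\Gb(\tau_L)>0,\qquad P(Y\ge\tau_L)>0,\qquad \int_{D_L^c}e^2/\Gb\,dP\to0\ \text{ as }L\to\infty .
\]
The limits in $n$ below hold for almost every realization of the complete data.

\medskip\noindent{\bf Tightness.}
By (\ref{centered}), symmetrization, Fact \ref{fact:ent}(a) and the ergodic theorem, there is a constant $D$, depending only on $\FF$, such that
\begin{equation}\label{offD}
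\limsup_n\EC\sup_{\ph\in\FF}|\nu_n(\ph\1_{D_L^c})|\le D\Big(\int_{D_L^c}e^2/\Gb\,dP\Big)^{1/2}.
\end{equation}
Next, adjoin to the complete data an independent i.i.d.\ sequence, uniform on $[-L,L]$. The enlarged sequence is ergodic. Apply Fact \ref{fact:AN} to the symmetric differences of the subgraphs of the functions $\ph\1_{D_L}$, and average over the added variables. This gives
\[
\sup_{\ph,\ph'\in\FF}\big|(P_n-P)(|\ph-\ph'|\1_{D_L})\big|\to0 .
\]
The true weights are bounded on $D_L$. Hence (\ref{centered}), symmetrization, contraction and Fact \ref{fact:ent}(b) give
\[
\lim_{\gamma\downarrow0}\limsup_n\EC\sup_{P|\ph-\ph'|\le\gamma}\big|\nu_n\big((\ph-\ph')\1_{D_L}\big)\big|=0 .
\]
Together with (\ref{offD}), this shows that $\nu_n$ is asymptotically equicontinuous for the $L^1(P)$ distance, for which $\FF$ is totally bounded.

\medskip\noindent{\bf Finite-dimensional limits.}
The variance defined by (\ref{cov}) is at most $\int\ph^2/\Gb\,dP$. In view of (\ref{offD}), it suffices to treat a finite linear combination $\ph$ of members of $\FF\1_{D_L}$. We return to the original time scale and write $\ph_i=\ph(X_i,Y_i)$. Then $\sqrt n\,\nu_n(\ph)=U(\tau_L)$.

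For some $a>0$, with $\PC$-probability tending to one, $r=\#\RR(t)$ stays above $an$ for $t<\tau_L$. Stop when this fails. Until then $\omega\le n/r\le1/a$. By (\ref{jump}), the stopped process $U$ is a martingale with bounded jumps. Its predictable variation is
\[
\int\omega^2\Big(\frac r{r-1}\Big)^2\sum_{i\in\RR}(\ph_i-\overline\ph_{\RR})^2\,\frac{dG}{\Gb},
\]
where $\overline\ph_\RR$ is the average of the $\ph_i$ over $\RR$.

Until the stopping time, the compensator of $\log\omega(t)$ is $-\log\Gb(t)+O(1/n)$, and its martingale part has variance $O(1/n)$. So $\omega(t)\to1/\Gb(t)$ in probability. By the ergodic theorem and Chebyshev's inequality, for $G$-almost every $t<\tau_L$,
\[
\frac1n\sum_{i\in\RR(t)}\ph_i^{\,l}\to\Gb(t)\int_{\{y>t\}}\ph^l\,dP\quad\text{in probability},\qquad l=0,1,2.
\]
By bounded convergence, $n^{-1}$ times the predictable variation tends to (\ref{cov}) with $\ph'=\ph$. Rebolledo's martingale central limit theorem \cite[Theorem II.5.1]{ABGK} gives the Gaussian limit.

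For the last assertion, dominated convergence shows that $\nu_n$ is also asymptotically equicontinuous unconditionally. The process $\sqrt n(P_n-P)$ is a function of the complete data, and the conditional limit law of $\nu_n$ does not depend on them. The joint characteristic functions therefore factorize in the limit. \qed

\appendix
\section{Appendix}

The first fact follows from the covering bound for VC subgraph classes and Dudley's inequality \cite[Theorem 2.6.7 and Corollary 2.2.8]{vdVW}. The second is Theorem 1 of Adams and Nobel \cite{AN}. Both are used only for Corollary \ref{cor:erg}.

\begin{fact}\label{fact:ent}
Let $\FF$ be a countable VC subgraph class with envelope $e$. Let $z_1,\dots,z_n$ be points and $\zeta_1,\dots,\zeta_n$ independent random signs.
\begin{itemize}
\item[(a)] For all real $a_i$, $\ \E\sup_\ph|\sum_i\zeta_ia_i\ph(z_i)|\le D\,(\sum_ia_i^2e(z_i)^2)^{1/2}$, where $D$ depends only on the VC index.
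\item[(b)] Suppose $e\le L$. The mean of the supremum of $n^{-1/2}|\sum_i\zeta_i(\ph-\ph')(z_i)|$, over pairs with $n^{-1}\sum_i|\ph-\ph'|(z_i)\le\gamma$, tends to zero with $\gamma$, uniformly in $n$ and in the points.
\end{itemize}
\end{fact}

\begin{fact}\label{fact:AN}
Let $\mathcal C$ be a countable VC class of Borel subsets of a Polish space. For every stationary ergodic sequence in this space, with marginal law $P$ and empirical measures $P_n$, we have $\sup_{A\in\mathcal C}|P_n(A)-P(A)|\to0$ almost surely.
\end{fact}

\end{document}
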